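# Sharp exponents for multiple testing in generic multi-index models without the linearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which of $p=n^{\gamma+o(1)}$ predictors can be shown to affect a response that depends on them through $d$ linear combinations. The number of relevant predictors lies between fixed constants $k$ and $K$. The predictors are bounded and have bounded low-dimensional marginal densities, and no linearity or smoothness is imposed on their distribution. We require false discovery rate control for every such design and every link, on average over a uniformly distributed index subspace. We require power when the link is smooth and strongly monotone. The minimax exponent of the detectable coefficient size is shown to be
$$
\theta=\min\Big\{\frac12,\ \frac{[\,2(k-d)-\gamma\,]_+}{\max(2d,\ 2k-d)}\Big\}.
$$
For every $\eta>0$, coefficients of size $n^{-\theta+\eta}$ can be detected uniformly, and coefficients of size $n^{-\theta-\eta}$ cannot. The exponent is parametric exactly when $k\ge 3d/2+\gamma$, and it is positive exactly when $\gamma<2(k-d)$. It is attained by fitting a working model and scanning its residuals along sparse projections. When $\gamma=0$, it is also attained for compact families of smooth, nondegenerate analytic links that need not be monotone.

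## 1. Introduction

Let $y$ be a response and $x=(x_1,\dots,x_p)^T$ a vector of predictors. Sufficient dimension reduction starts from the relation
$$
y\perp\!\!\!\perp x\mid B^Tx, \tag{1}
$$
where $B$ is a $p\times d$ matrix whose columns span the central subspace. The conditional distribution of $y$ given $B^Tx$, which we call the link, is left unspecified. The nonzero rows of $B$ index the Markov blanket $S$. Finding the blanket amounts to testing the coordinate hypotheses of Cook (2004),
$$
\mathcal H_j:\ B_{j\cdot}=0,\qquad j=1,\dots,p. \tag{2}
$$

Zhao and Xing (2022) proposed to test (2) with control of the false discovery rate (FDR), without a model for the link and without knowing the distribution of $x$. Their statistic is built from sliced inverse regression (SIR; Li, 1991). It therefore inherits the linearity condition, which requires $E(x\mid B^Tx)$ to be linear. Han, Guo and Zou (2022) use the same condition, and Ye, Rakshe and Liang (2024) assume a Gaussian design. Knockoff methods need a known design (Candès et al., 2018) or a parametric model for it (Huang and Janson, 2020). Li and Dong (2009) and Ma and Zhu (2012) estimate the central subspace without linearity, under other structural or smoothness assumptions.

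There are two obstacles to dropping all such assumptions. The first is that a conditional independence test valid for all continuous distributions has no power (Shah and Peters, 2020; see also Sutherland, 2026). An irrelevant predictor and the response can share a rapidly oscillating function of the relevant predictors, and the sample will not reveal it. The usual remedy is to assume smoothness under the null hypothesis (Neykov, Balakrishnan and Wasserman, 2021). The second obstacle is multiplicity. Each irrelevant predictor gives such an oscillation another opportunity to occur.

We show that (1) itself removes the first obstacle for most $B$, and we determine the exact cost of the second. The design is chosen first, subject only to boundedness conditions. The subspace is then drawn uniformly among those supported on $S$, where $k\le|S|\le K$. The link is chosen last, with knowledge of both, and it need only be measurable. A procedure must control the FDR in this setting. We then ask how small a coefficient it can detect when the link happens to be smooth and strongly monotone. For $p=n^{\gamma+o(1)}$ the answer is given by the exponent
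$$
\theta(\gamma)=\min\Big\{\frac12,\ \frac{[\,2(k-d)-\gamma\,]_+}{\max(2d,\ 2k-d)}\Big\}. \tag{3}
$$

Theorems 2 and 3 give matching upper and lower bounds for all fixed $k$, $d$ and $\gamma$. There are three regimes.

- If $k\ge 3d/2+\gamma$, validity for arbitrary links costs nothing in the exponent.
- If $k<3d/2+\gamma$ and $\gamma<2(k-d)$, polynomially small coefficients can still be detected, at a slower rate.
- If $k=d$ or $\gamma>2(k-d)$, even coefficients of a small constant size cannot be detected uniformly.

In particular, the number of hypotheses that can be tested is limited by the polynomial $n^{2(k-d)}$. For a single index involving at least three predictors, the parametric exponent holds up to $p=n^{3/2}$ and testability ends at $p=n^4$. Our setting does not contain that of Zhao and Xing, who allow unbounded predictors and a growing blanket.

Several ingredients come from earlier work. Justifying inverse regression for most directions is the idea of Hall and Li (1993). Their argument makes the linearity condition approximately true in growing dimension, whereas our blanket has fixed size and the regression remains nonlinear. The regularity of almost every projection goes back to Marstrand (1954); see Mattila (2015). We use a multilinear form of this phenomenon, based on the integral-geometric identity behind the estimates of Drury (1984) and Christ (1984). Our statistics are kernel specification statistics (Zheng, 1996; Fan and Li, 1996), which Lavergne and Patilea (2008) scanned over projections. Estimating a residual norm in order to bound a bias follows Robins and van der Vaart (2006). The lower bound uses mixtures in the manner of Robins et al. (2009) and Shah and Peters (2020).

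Section 2 studies the Fourier transform of generic projections. Section 3 introduces the testing procedure and states its guarantees. Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the appendix.

### Notation

The data $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)$. The integers $1\le d\le k$ and $K\ge2k$ and the number $M\ge1$ are fixed. We assume $p\ge 2K$ and $\log p/\log n\to\gamma<\infty$, and we write $\kappa=k/d-1$. The support of a matrix is the set of its nonzero rows. A *frame* is a $p\times d$ matrix with orthonormal columns and at most $K$ nonzero rows. The letters $c$ and $C$ denote positive constants that depend only on fixed quantities. All $o(1)$ terms are uniform over the distributions considered.

## 2. Inverse Regression along Generic Projections

We make one assumption on the distribution $Q$ of $x$.

**Assumption 1.** $Q$ is supported on $[-1,1]^p$, and every subvector of at most $2K$ predictors has a Lebesgue density bounded by $M$.

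Let $\mathcal D$ be the class of these designs. Their densities may be discontinuous and may change with $n$.

**Definition 1 (Generic FDR).** For $k\le |S|\le K$, let $\pi_S$ be the uniform distribution on frames supported in $S$. Let $\mathcal P(Q,B)$ consist of all distributions that satisfy $x\sim Q$ and (1). The generic FDR of a procedure with rejection set $\hat S$ is
$$
\mathrm{gFDR}(\hat S)=\sup_{Q\in\mathcal D}\ \max_{k\le|S|\le K}\int\sup_{P\in\mathcal P(Q,B)}E_P\frac{|\hat S\setminus S|}{|\hat S|\vee1}\ \pi_S(dB),
$$
where the integral is an outer integral.

The measure $\pi_S$ describes, for example, the subspace obtained by drawing all coefficients in the rows $S$ independently from $N(0,1)$. The supremum over links is inside the integral.

Fix a frame $A$, put $t=A^Tx$, and let $\rho$ be the density of $t$. Assumption 1 gives $\rho\le C$. For a bounded function $w$ of $(x,y)$, define
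$$
\rho_w(t)=E(w\mid t)\,\rho(t),\qquad \varphi_w(\omega)=E\{w\exp(\mathrm i\,\omega^Tx)\}.
$$
The Fourier transform of $\rho_w$ is $\xi\mapsto\varphi_w(A\xi)$. For a symmetric set $\Xi\subset\mathbb R^d$, let
$$
\langle w,w'\rangle_{A,\Xi}=(2\pi)^{-d}\int_\Xi\varphi_w(A\xi)\overline{\varphi_{w'}(A\xi)}\,d\xi,\qquad \|w\|_{A,\Xi}^2=\langle w,w\rangle_{A,\Xi}.
$$
We omit $\Xi$ when it is $\mathbb R^d$. By Plancherel's identity, $\langle w,w'\rangle_A=\int\rho_w\rho_{w'}$. Hence, for a bounded function $a$ of $x$,
$$
\Psi_A(a,w):=E\{\rho(t)\operatorname{Cov}(a,w\mid t)\}=\langle aw,1\rangle_A-\langle w,a\rangle_A. \tag{4}
$$

With $a=x_j$ and $w$ a slice indicator of $y$, (4) is an inverse regression moment in which $x_j$ is centered at its true conditional mean. It vanishes at $A=B$ whenever (1) holds, whatever the design. The weight $\rho(t)$, as in Powell, Stock and Stoker (1989), removes the unknown denominator.

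A sample carries information about (4) only on frequency sets of limited volume. We therefore need to know where $\varphi_a(B\xi)$ is concentrated. A *box* is a set
$$
\mathcal R=\{\xi:\ |o_b^T\xi|\le R_b,\ b=1,\dots,d\},
$$
where $o_1,\dots,o_d$ are orthonormal and all $R_b\ge1$. Its *size* is $R_1\cdots R_d$.

**Theorem 1.** Let $k>d$, $Q\in\mathcal D$, $k\le|S|\le K$ and $\ell\ge1$. Let $\mathcal A$ be a finite set of functions of $x$ bounded by one. Outside a set of frames $B$ of $\pi_S$-measure at most $C/\ell$, the following holds. For every $a\in\mathcal A$ and $v\ge1$, there is a box $\mathcal R$ of size at most $v$ such that
$$
\|a\|^2_{B,\mathcal R^c}\le C\,(\ell|\mathcal A|)^{1/d}\,v^{-\kappa}. \tag{5}
$$

**Remark 1.** The classical averaging argument uses balls and gives $|\mathcal A|$ in place of $|\mathcal A|^{1/d}$. The improvement comes from letting the orientation and shape of the box depend on $a$ and $B$. It is what makes the dependence on $p$ sharp when $d\ge2$. The exceptional set does not depend on the link.

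## 3. Model-Free Multiple Testing by Residual Scanning (MTR)

The procedure fits a smooth working model and reports its large coefficients only if the residuals pass a test. The working model determines where the procedure has power. It is not assumed for FDR control.

Let $f(y)=(f_1(y),\dots,f_H(y))^T$ be fixed functions with values in $[0,1]$, such as slice indicators. A working model states that
$$
E\{f(y)\mid x\}=G(x)=g(\Gamma^Tx), \tag{6}
$$
where $\Gamma$ is $p\times m$ with at most $K$ nonzero rows and $g\in\mathcal G$.

**Assumption 2.** $\mathcal G$ is a fixed family of maps from the closed ball of radius $\sqrt{2K}$ in $\mathbb R^m$ to $\mathbb R^H$. These maps, and their derivatives of each given order, are bounded uniformly over $\mathcal G$. The family $\mathcal M$ of pairs $(g,\Gamma)$ is of one of two types.

- **(M)** Here $m=H$ and $\Gamma$ ranges over matrices with $\|\Gamma\|_F\le1$. All $g\in\mathcal G$ satisfy $\langle g(s)-g(s'),s-s'\rangle\ge c\|s-s'\|^2$.
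- **(A)** Here $\Gamma$ ranges over matrices with orthonormal columns, and $\mathcal G$ is compact in $C^1$. Each $g\in\mathcal G$ is real analytic in the open ball, and its derivative in any nonzero direction is not identically zero.

Type (M) includes single-index models with an unknown smooth link whose slope is bounded below, and the multinomial logistic model for $H+1$ slices. Type (A) allows non-monotone links and interactions.

For type (M), let $\mathcal A=\{1,x_1,\dots,x_p\}$ and $\gamma_*=\gamma$. For type (A), let $\mathcal A$ contain all monomials of degree at most $m_0$ that involve at most $2K$ predictors, and let $\gamma_*=2K\gamma$. The constant $m_0$ is supplied by the next lemma. In both cases $|\mathcal A|\le n^{\gamma_*+o(1)}$.

**Lemma 1.** Suppose Assumptions 1 and 2 hold, and in case (A) let $m_0$ be a large enough constant. Let $(g,\Gamma)\in\mathcal M$. Let $B$ have any positive number of orthonormal columns, and suppose the supports of $B$ and $\Gamma$ together have at most $2K$ elements. Put $r=\|(I-BB^T)\Gamma\|_F$. Then

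(i) $cr\le\|G-E(G\mid B^Tx)\|_{L^2(Q)}\le Cr$;

(ii) $\max_{a\in\mathcal A,\,h\le H}|\Psi_B(a,G_h)|\ge cr$.

Choose a finite set $\mathcal M_n\subset\mathcal M$ that approximates every working regression function within $1/n$ in supremum norm. The entropy bound for Hölder classes (Kolmogorov and Tikhomirov, 1961) applies with every order of smoothness. We can therefore take $\log|\mathcal M_n|=n^{o(1)}$.

For a frame $A$ and $R\in[1,\infty)^d$, put $v=R_1\cdots R_d$ and
$$
U_{A,R}(w,w')=\frac1{n(n-1)}\sum_{i\ne l}w(x_i,y_i)\,w'(x_l,y_l)\prod_{b=1}^d\frac{\sin\{R_bA_{\cdot b}^T(x_i-x_l)\}}{\pi A_{\cdot b}^T(x_i-x_l)}.
$$
This statistic is unbiased for $\langle w,w'\rangle_{A,\mathcal R}$, where $\mathcal R=\prod_b[-R_b,R_b]$. Rotating $A$ within its column space produces boxes of all orientations.

---

**Algorithm 1 (MTR).** Fix $\eta>0$, and set $\ell=n^{\eta/4}$ and $\theta=\theta(\gamma_*)$.

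1. Find $(\hat g,\hat\Gamma)\in\mathcal M_n$ that minimizes $\sum_i\|f(y_i)-g(\Gamma^Tx_i)\|^2$. Put $\hat G(x)=\hat g(\hat\Gamma^Tx)$ and $e_h=f_h(y)-\hat G_h(x)$.

2. Check the inequalities
$$
U_{A,R}(ae_h,ae_h)\le\frac{\ell\sqrt v}{n},\qquad |U_{A,R}(ae_h,a')|\le\ell\Big(\frac1{\sqrt n}+\frac{\sqrt v}n\Big) \tag{7}
$$
for all frames $A$, all $R$ with $v\le n^2$, all $a,a'\in\mathcal A$ and all $h\le H$.

3. If any inequality fails, reject nothing. Otherwise reject $\mathcal H_j$ whenever $\|\hat\Gamma_{j\cdot}\|>n^{-\theta+\eta/2}$.

---

The next lemma controls the scan. Let $\mathcal W$ consist of $\mathcal A$ and all functions $a(f_h-G_h)$ with $a\in\mathcal A$, $h\le H$ and $G$ from $\mathcal M_n$.

**Lemma 2.** Suppose Assumptions 1 and 2 hold, and let $y\mid x$ be arbitrary. For large $n$, with probability at least $1-1/n$,
$$
\big|U_{A,R}(w,w)-\|w\|_{A,\mathcal R}^2\big|\le\frac12\|w\|^2_{A,\mathcal R}+\frac{\ell\sqrt v}{2n},
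$$
$$
\big|U_{A,R}(w,w')-\langle w,w'\rangle_{A,\mathcal R}\big|\le\frac\ell2\Big(\frac1{\sqrt n}+\frac{\sqrt v}n\Big),
$$
simultaneously for all $w,w'\in\mathcal W$, all frames $A$ and all $R$ with $v\le n^2$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $\theta=\theta(\gamma_*)>0$. For large $n$, the rejection set $\hat S$ of MTR has the following properties.

(a) *Arbitrary links.* For every $Q\in\mathcal D$ and $k\le|S|\le K$, outside a set of frames $B$ of $\pi_S$-measure at most $Cn^{-\eta/4}$,
$$
\sup_{P\in\mathcal P(Q,B)}P(\hat S\not\subset S)\le 1/n.
$$
In particular, $\mathrm{gFDR}(\hat S)\to0$.

(b) *Smooth links.* If $Q\in\mathcal D$ and (6) holds for some $(g,\Gamma)\in\mathcal M$, then with probability at least $1-2/n$,
$$
\{j:\|\Gamma_{j\cdot}\|\ge n^{-\theta+\eta}\}\ \subset\ \hat S\ \subset\ \{j:\Gamma_{j\cdot}\ne0\}.
$$

**Remark 2.** Passing the scan does not show that the working model is correct, since the residual may be large at frequencies that the sample cannot see. A false discovery, however, requires the residual and a function in $\mathcal A$ to be large at the *same* frequencies. At size $v$, the scan bounds the residual by about $v^{1/4}n^{-1/2}$. Theorem 1 bounds the other factor by about $|\mathcal A|^{1/(2d)}v^{-\kappa/2}$. The product decreases in $v$ exactly when $\kappa>1/2$, which explains the threshold $k=3d/2$.

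**Remark 3.** Part (b) holds for every $\Gamma$ in the working family. It needs neither genericity nor a lower bound on the number of relevant predictors. The nonzero coefficients below the threshold may be arbitrarily small.

## 4. Optimality

We now show that no procedure improves on (3), even for a binary response with the known linear link
$$
P(y=1\mid x)=g_0(\beta^Tx),\qquad g_0(s)=\frac12+\frac{s}{8\sqrt K}. \tag{8}
$$

**Theorem 3.** Let $\eta>0$ and $\delta=n^{-\theta(\gamma)-\eta}$. For every procedure $\hat S$, possibly randomized, there are a design $Q\in\mathcal D$, a set $W$ of $k$ predictors, and a unit vector $\beta$ with at most $2k$ nonzero entries and $\beta_j=\delta$ on $W$, such that under (8)
$$
E\frac{|\hat S\cap W|}{|W|}\le 2\,\mathrm{gFDR}(\hat S)+o(1). \tag{9}
$$
If $k=d$ or $\gamma>2(k-d)$, the same holds with $\delta$ a sufficiently small positive constant.

Thus a procedure with generic FDR at most $q<1/2$ cannot detect coefficients of size $\delta$ with probability tending to one uniformly. Together with Theorem 2, this shows that $\theta(\gamma)$ is the minimax exponent for a binary response and any family of type (M) that contains $g_0$. When $\gamma=0$, the same is true for families of type (A) that contain $g_0$, and the exponent is $\min(1/2,\,k/d-1)$.

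**Remark 4.** The construction assigns a direction to each block of irrelevant predictors. These predictors carry random signs on thin plates orthogonal to that direction. Every $d$-dimensional subspace of $\mathbb R^k$ meets a fixed subspace of dimension $k-d+1$ in a line. Hence about $\Lambda^{k-d}$ directions serve all subspaces at resolution $1/\Lambda$. Two observations rarely share a plate once $\Lambda\gg n^2$, which gives the limit $p\approx n^{2(k-d)}$.

## 5. Conclusion

For bounded designs with bounded marginal densities and a blanket of bounded size, the multi-index structure supports FDR control at most subspaces without linearity or smoothness. The cost in power against smooth, strongly monotone links is described exactly, at the level of exponents, by (3).

Several questions remain open. MTR uses an exhaustive search and conservative thresholds, and we make no claim about its practical performance. We have not determined the subpolynomial factors, or treated blankets that grow with $n$. For non-monotone links with $\gamma>0$, Theorem 2 gives the exponent $\theta(2K\gamma)$, which we have not shown to be optimal when it is below $1/2$.

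## Appendix

### A.1. Proof of Theorem 1

We use the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) in the following form. If $\Phi\ge0$ is integrable on $\mathbb R^S$, then
$$
\int\!\!\int|\det(\xi_1,\dots,\xi_d)|^{|S|-d}\prod_{b=1}^d\Phi(B\xi_b)\,d\xi_b\ \pi_S(dB)=c_{|S|,d}\Big(\int\Phi\Big)^d. \tag{10}
$$

For $a\in\mathcal A$, take $\Phi_a(\omega)=|\varphi_a(\omega)|^2+\mathbf 1\{\|\omega\|\le3\}$ on $\mathbb R^S$. The density of $x_S$ is at most $M$, so Plancherel's identity gives $\int\Phi_a\le C$. Let $I_a(B)$ be the inner integral in (10). By Markov's inequality, $\sum_aI_a(B)\le\ell|\mathcal A|$ outside a set of measure $C/\ell$.

Fix such a $B$, together with $a$ and $v$. Put
$$
\mu(d\xi)=\Phi_a(B\xi)\,d\xi,\qquad \lambda=(\ell|\mathcal A|)^{1/d}v^{-\kappa}.
$$
The total mass of $\mu$ is at most $C$, because $\rho\le C$. Let $\lambda_0$ be the volume of the unit ball in $\mathbb R^d$. If $\lambda>\lambda_0$, the box $[-1,1]^d$ satisfies (5). Assume from now on that $\lambda\le\lambda_0$.

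For a proper subspace $V\subset\mathbb R^d$, let
$$
R(V)=\sup\big\{R:\ \mu\{\xi:\operatorname{dist}(\xi,V)\ge R\}\ge\lambda\big\}.
$$
The ball of radius 3 contains a unit ball at distance at least 1 from $V$, so $R(V)\ge1$. Since $\mu$ is finite and has a density, $R(V)$ is finite and upper semicontinuous, and
$$
\mu\{\operatorname{dist}(\xi,V)\ge R(V)\}=\lambda.
$$

Given $(\xi_1,\dots,\xi_d)$, let $V_0=\{0\}$ and $V_b=\operatorname{span}(\xi_1,\dots,\xi_b)$. Consider the tuples that satisfy $\operatorname{dist}(\xi_b,V_{b-1})\ge R(V_{b-1})$ for every $b$. By successive integration, they have $\mu^{\otimes d}$-measure $\lambda^d$. Each has $|\det|\ge\prod_bR(V_{b-1})\ge1$. Since $|S|\ge k$, at least one of them satisfies
$$
\Big\{\prod_bR(V_{b-1})\Big\}^{k-d}\le\frac{I_a(B)}{\lambda^{d}}\le v^{k-d}.
$$

Let $o_1,\dots,o_d$ be the Gram–Schmidt basis of this tuple, and let $\mathcal R$ be the box with $R_b=R(V_{b-1})$. Its size is at most $v$. Since $|o_b^T\xi|\le\operatorname{dist}(\xi,V_{b-1})$, we have $\mu(\mathcal R^c)\le d\lambda$. This proves (5). ∎

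### A.2. Proof of Lemma 1

Let $T$ be the union of the two supports. We work in $\mathbb R^T$ and write $x$ for $x_T$. The claims are trivial if $r=0$, so assume $r>0$ and put $F=(I-BB^T)\Gamma/r$. Define
$$
Y(x)=\frac{g(\Gamma^Tx)-g(\Gamma^TBB^Tx)}r=\int_0^1\nabla g(\Gamma^TBB^Tx+\tau rF^Tx)\,d\tau\ F^Tx.
$$
The function $Y$ is bounded and Lipschitz, uniformly in all parameters. Its boundedness gives the upper bound in (i).

Let $x'$ be a conditionally independent copy of $x$ given $t=B^Tx$. Let $\Pi$ be the law of $(x,x')$ weighted by $\rho(t)$. For functions $a,w$ of $x$,
$$
\Psi_B(a,w)=\frac12\int\{a(x)-a(x')\}\{w(x)-w(x')\}\,d\Pi. \tag{11}
$$

Write $x=Bt+B_\perp s$ and $x'=Bt+B_\perp s'$, where $(B,B_\perp)$ is orthogonal. In the coordinates $(t,s,s')$, the density of $\Pi$ is the product of the densities of $x_T$ at $x$ and at $x'$. It is therefore at most $M^2$. The measure is carried by the bounded convex set $\mathcal O=\{\|x\|,\|x'\|<\sqrt{2K}\}$. Its total mass $\int\rho^2$ lies in $[c,C]$, because $\rho$ is bounded and has bounded support.

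On $\mathcal O$, put
$$
\Delta_0=F^T(x-x'),\qquad \Delta=\frac{G(x)-G(x')}r=Y(x)-Y(x').
$$
We claim that, uniformly in the parameters,
$$
\operatorname{Leb}\{(t,s,s')\in\mathcal O:\|\Delta\|\le\epsilon\}\to0\quad\text{as }\epsilon\to0. \tag{12}
$$

In case (M), $\|\Delta\|\ge c\|\Delta_0\|$. Some column of $F$ has norm at least $H^{-1/2}$, and it is orthogonal to $B$. The set in (12) thus lies in a slab of width $C\epsilon$.

In case (A), write
$$
\Delta=\int_0^1\nabla g\big(\Gamma^T\{x'+\tau(x-x')\}\big)\,d\tau\ F^T(x-x').
$$
Regard $(g,\Gamma,B,B_\perp,F)$ as free parameters, subject to orthonormality, $\|F\|_F=1$ and $B^TF=0$. They range over a compact set, and $\Delta$ depends continuously on them in supremum norm.

For each parameter value, $\Delta$ is analytic on $\mathcal O$. Suppose it vanished identically. Letting $x'\to x$ would give $\nabla g(\Gamma^Tx)F^Tu=0$ for every $u$ orthogonal to $B$. Then a derivative of $g$ in a nonzero direction would vanish identically, contrary to Assumption 2. The zero set of $\Delta$ is therefore null. If (12) failed along a sequence of parameters, a limit point would have a zero set of positive measure. This proves (12).

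The bounds on the density and mass of $\Pi$, together with (12), give
$$
\int\|\Delta\|^2\,d\Pi\ge c. \tag{13}
$$
Since $\rho\le C$, the lower bound in (i) follows from (11) and (13).

For (ii) in case (M), strong monotonicity and the Lipschitz bound give $\langle\Delta_0,\Delta\rangle\ge c\|\Delta\|^2$. Hence
$$
\sum_{j,h}F_{jh}\Psi_B(x_j,G_h)=\frac r2\int\langle\Delta_0,\Delta\rangle\,d\Pi\ge cr,
$$
while $\sum_{j,h}|F_{jh}|\le\sqrt{2KH}$.

In case (A), approximate $Y$ within $\epsilon$ on $[-1,1]^T$ by its Bernstein polynomial $\tilde Y$. The degree and coefficients of $\tilde Y$ are bounded in terms of $\epsilon$ and fixed constants. By (11) and (13),
$$
\sum_h\Psi_B(\tilde Y_h,G_h)\ge r(c-C\epsilon).
$$
Fix $\epsilon$ small, let $m_0$ be the resulting degree, and expand $\tilde Y$ in monomials. This gives (ii). ∎

### A.3. Proof of Lemma 2

We use the following consequence of the inequality of Giné, Latała and Zinn (2000); see also Houdré and Reynaud-Bouret (2003). Let $Z_i$ be i.i.d., and let $\psi$ be a bounded symmetric kernel with $E\psi(z,Z_1)=0$ for every $z$. For $u\ge1$, with probability at least $1-C\exp(-u)$,
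$$
\Big|\sum_{i\ne l}\psi(Z_i,Z_l)\Big|\le C\Big[n(E\psi^2)^{1/2}u+\{n\sup_zE\psi^2(z,Z_1)\}^{1/2}u^{3/2}+\|\psi\|_\infty u^2\Big]. \tag{14}
$$
Here the operator norm in the original statement has been bounded by the Hilbert–Schmidt norm.

Fix $w,w',A,R$, and let $D(t)=\prod_b\sin(R_bt_b)/(\pi t_b)$. Then $\|D\|_\infty\le Cv$ and $\|D\|_2^2\le Cv$. Symmetrize the kernel of $U_{A,R}$ and apply the Hoeffding decomposition.

Since $\rho\le C$, the degenerate part $\psi$ has $\|\psi\|_\infty\le Cv$ and $\sup_zE\psi^2(z,Z_1)\le Cv$. By (14) and $v\le n^2$, it contributes at most $Cu^2\sqrt v/n$.

The linear part is the centered sample mean of
$$
w\,(D*\rho_{w'})(t)+w'\,(D*\rho_w)(t).
$$
We have $\|D*\rho_w\|_2=\|w\|_{A,\mathcal R}$ and $\|D*\rho_w\|_\infty\le C\sqrt v$. Bernstein's inequality now shows that, with probability at least $1-C\exp(-u)$,
$$
|U_{A,R}(w,w')-\langle w,w'\rangle_{A,\mathcal R}|\le C(\|w\|_{A,\mathcal R}+\|w'\|_{A,\mathcal R})\sqrt{\frac un}+\frac{Cu^2\sqrt v}n. \tag{15}
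$$

Take $u=\ell^{1/3}$. When $w=w'$, the right side of (15) is at most $\|w\|^2_{A,\mathcal R}/2+C\ell^{2/3}\sqrt v/n$. In general it is at most $C\ell^{2/3}(n^{-1/2}+\sqrt v/n)$, because the norms are bounded.

For a fixed support, the kernel and $\sqrt v$ are Lipschitz in $(A,R)$ with constant at most $n^C$. A net of at most $p^Kn^{C}$ points therefore extends these bounds to all $(A,R)$ with error $O(n^{-2})$. The number of events in the union bound is $\exp(n^{o(1)})$, whereas $u=n^{\eta/12}$. The lemma follows for large $n$. ∎

### A.4. Proof of Theorem 2

*Part (a).* Take $B$ outside the exceptional set of Theorem 1, and work on the event of Lemma 2. If (7) fails, then $\hat S$ is empty. Suppose that it holds. Population quantities below are evaluated with $\hat G$ held fixed.

Let $w=ae_h$ with $a\in\mathcal A$, and let $a'\in\mathcal A$. Apply (7) and Lemma 2 to all rotations of $B$. For every box $\mathcal R$ of size at most $v\le n^2$,
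$$
\|w\|^2_{B,\mathcal R}\le\frac{3\ell\sqrt v}n,\qquad|\langle w,a'\rangle_{B,\mathcal R}|\le2\ell\Big(\frac1{\sqrt n}+\frac{\sqrt v}n\Big). \tag{16}
$$

Put $v_0=n^{2-2\theta}\in[n,n^2]$. Let $v_s=2^sv_0$ for $0\le s\le s_*$, where $s_*$ is the last index with $v_s\le n^2$. Let $\mathcal R_s$ be the box that Theorem 1 gives for $a'$ and $v_s$.

Partition $\mathbb R^d$ according to the first box that contains a point. The part with index $s\ge1$ lies in $\mathcal R_s\cap\mathcal R_{s-1}^c$, and the points in no box lie in $\mathcal R_{s_*}^c$. The Cauchy–Schwarz inequality, (5) and (16) give
$$
\begin{aligned}
|\langle w,a'\rangle_B|
&\le|\langle w,a'\rangle_{B,\mathcal R_0}|+\sum_{s=1}^{s_*}\|w\|_{B,\mathcal R_s}\|a'\|_{B,\mathcal R^c_{s-1}}+\|w\|_B\|a'\|_{B,\mathcal R_{s_*}^c}\\
&\le C\ell\Big\{n^{-\theta}+|\mathcal A|^{1/(2d)}\Big(n^{-1/2}\sum_{s=1}^{s_*}v_s^{1/4-\kappa/2}+n^{-\kappa}\Big)\Big\}.
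\end{aligned} \tag{17}
$$

There are $O(\log n)$ summands, and $v^{1/4-\kappa/2}$ is monotone in $v$. It is enough to examine $v=n^2$ and $v=v_0$. Up to $o(1)$, the corresponding exponents of $n$ are at most
$$
\frac{\gamma_*}{2d}-\kappa\qquad\text{and}\qquad\frac{\gamma_*}{2d}-\kappa+\theta\Big(\kappa-\frac12\Big).
$$
The first is at most $-\theta$ because $2d\,\theta\le2(k-d)-\gamma_*$. The second is at most $-\theta$ because $(2k-d)\theta\le 2(k-d)-\gamma_*$. Thus (17) is at most $\ell n^{-\theta+o(1)}$.

Relation (1) gives $\Psi_B(a,f_h)=0$. By (4),
$$
|\Psi_B(a,\hat G_h)|=|\Psi_B(a,e_h)|\le|\langle ae_h,1\rangle_B|+|\langle e_h,a\rangle_B|\le\ell n^{-\theta+o(1)}.
$$
Lemma 1(ii) yields
$$
\|(I-BB^T)\hat\Gamma\|_F\le n^{-\theta+\eta/4+o(1)}.
$$
For $j\notin S$, the $j$th row of this matrix is $\hat\Gamma_{j\cdot}$. Hence $j\notin\hat S$ for large $n$.

*Part (b).* Let $G$ be the true regression function. For $G'$ from $\mathcal M_n$, the excess loss $\|f-G'\|^2-\|f-G\|^2$ is bounded. Its mean is $\|G'-G\|^2_{L^2(Q)}$, and its variance is at most a constant times its mean.

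By Bernstein's inequality and a union bound, with probability at least $1-1/n$, each empirical excess loss differs from its mean by at most half that mean plus $C\log(n|\mathcal M_n|)/n$. The net contains a function within $1/n$ of $G$, so
$$
\epsilon_n:=\|\hat G-G\|_{L^2(Q)}\le n^{-1/2+o(1)}.
$$

Since $E(e_h\mid x)=G_h-\hat G_h$ and $\rho\le C$, we have $\|ae_h\|_A\le C\epsilon_n$ for every frame $A$. On the event of Lemma 2, all inequalities in (7) therefore hold for large $n$.

It remains to compare the rows of $\hat\Gamma$ and $\Gamma$. Choose a set $T$ of size $2K$ that contains both supports. For $j\in T$, apply Lemma 1(i) with $B$ formed by the coordinate vectors of $T\setminus\{j\}$. This gives
$$
c\|\Gamma_{j\cdot}\|\le\|G-E(G\mid x_{T\setminus\{j\}})\|_{L^2(Q)}\le C\|\Gamma_{j\cdot}\|,
$$
and the same bounds for $(\hat G,\hat\Gamma)$. The two middle terms differ by at most $\epsilon_n$. Consequently,
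$$
c\|\Gamma_{j\cdot}\|-C\epsilon_n\le\|\hat\Gamma_{j\cdot}\|\le C\|\Gamma_{j\cdot}\|+C\epsilon_n.
$$
Both inclusions follow because $\theta\le1/2$. ∎

### A.5. Proof of Theorem 3

Write $\theta=\theta(\gamma)$, take $S=\{1,\dots,k\}$, and put $\varsigma=2y-1$. For a frame $B$ supported in $S$ and a set $W$ of $k$ other predictors, let
$$
\beta=\sqrt{1-k\delta^2}\,B_{\cdot1}+\delta\mathbf 1_W.
$$
With $t=B^Tx$ and $\delta'=\delta/(4\sqrt K)$, model (8) reads
$$
E(\varsigma\mid x)=h_0(t)+\delta'\sum_{j\in W}x_j,\qquad h_0(t)=\frac{\sqrt{1-k\delta^2}}{4\sqrt K}\,t_1. \tag{18}
$$
Both $h_0$ and the full conditional mean are bounded by $1/4$.

*Step 1: reduction.* We construct a random design $Q_z\in\mathcal D$ whose distribution does not depend on $B$. For each $B$, we choose a set $W=W(B)$ and a distribution $P^0_{z,B}\in\mathcal P(Q_z,B)$. Let $P^1_{z,B}$ have design $Q_z$ and satisfy (18). We will show that
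$$
\sup_B\ \mathrm{TV}\big\{E_z(P^0_{z,B})^{\otimes n},\ E_z(P^1_{z,B})^{\otimes n}\big\}\to0. \tag{19}
$$

This suffices. At most $k$ rejections lie in $S$, so
$$
\frac{|\hat S\setminus S|}{|\hat S|\vee1}\ge\frac{|\hat S\cap W|}{2k}.
$$
Under $P^0_{z,B}$, averaged over $z$ and $B\sim\pi_S$, the left side has expectation at most $\mathrm{gFDR}(\hat S)$. By (19), inequality (9) holds on average under $P^1_{z,B}$. It therefore holds for some $(z,B)$.

If $\theta=1/2$, take the uniform design, any $W$, and $E(\varsigma\mid x)=h_0(t)$ under $P^0$. The Kullback–Leibler divergence between the samples is at most $Cn\delta^2\to0$, which proves (19). Assume from now on that $\theta<1/2$.

*Step 2: the design.* Let $L,\Lambda\ge1$, to be chosen in Step 5, and put $v=\Lambda L^d$. Fix a subspace of $\mathbb R^S$ of dimension $k-d+1$. Choose a $(2/\Lambda)$-net $u_1,\dots,u_J$ of its unit sphere, with $J\le C\Lambda^{k-d}$ and with $J=1$ if $\Lambda=1$. Assign to the $u_s$ disjoint blocks $W_s$ of $k$ predictors outside $S$. Step 5 verifies that there are enough predictors.

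For each $s$, tile $\mathbb R^S$ by rectangular plates. They have thickness $1/(\Lambda L)$ in the direction $u_s$ and side $1/L$ in the other directions. For every $j\in W_s$ and every plate $\mathsf c$ of this tiling that meets $[-1,1]^S$, draw an independent uniform sign $z_{j,\mathsf c}$.

Under $Q_z$, the vector $x_S$ is uniform on $[-1,1]^S$, and the other predictors are conditionally independent given $x_S$. For $j\in W_s$, the conditional density of $x_j$ is
$$
\tfrac12\big(1+\tfrac12z_{j,\mathsf c}\,x_j\big),\qquad x_j\in[-1,1],
$$
where $\mathsf c$ is the plate containing $x_S$. The remaining predictors are uniform. All marginal densities are at most one, so $Q_z\in\mathcal D$.

*Step 3: the link.* The column space of $B$ meets the fixed subspace nontrivially. Hence there are an index $s=s(B)$ and a unit vector $\xi$ with $\|B\xi-u_s\|\le2/\Lambda$. Take the first such $s$, put $W=W_s$, and use only its tiling below.

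If $x,x'$ lie in one plate, then $B^T(x-x')$ belongs to
$$
\mathcal E=\Big\{\tau\in\mathbb R^d:\ |\xi^T\tau|\le\frac{1+2\sqrt k}{\Lambda L},\ \ \|\tau\|\le\frac{\sqrt k}L\Big\}.
$$
This symmetric set has volume at most $C/v$.

Let $\mathcal N(t)$ be the set of plates that meet the cube and whose image under $B^T$ contains $t$. Their union lies in $\{\|x\|\le2\sqrt k,\ B^Tx\in t+\mathcal E\}$, which has volume at most $C/v$. Each plate has volume $1/(vL^{k-d})$. Therefore $|\mathcal N(t)|\le CL^{k-d}$.

Define
$$
Z(t)=2\delta'\sum_{j\in W}\sum_{\mathsf c\in\mathcal N(t)}z_{j,\mathsf c},\qquad \sigma^2=\sup_tE_zZ(t)^2\le C\delta^2L^{k-d}.
$$
Let $\bar Z$ be $Z$ clipped to $[-1/2,1/2]$. Under $P^0_{z,B}$, set
$$
E(\varsigma\mid x)=h_0(t)+\bar Z(t).
$$
This depends on $x$ only through $t$, so $P^0_{z,B}\in\mathcal P(Q_z,B)$.

*Step 4: comparison of the mixtures.* We prove (19) under the conditions
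$$
v\ge n^{1+c},\qquad\delta+\sigma^2\le Cn^{-\eta}\sqrt v/n,\qquad v\le n^2. \tag{20}
$$

Condition on the $n$ values of $x_S$, which have the same distribution under both mixtures. The predictors outside $S\cup W$ can be ignored. They are then independent of the remaining data and have the same distribution under both mixtures.

Write $t^{(i)}=B^Tx_i$, and join observations $i$ and $l$ if $t^{(i)}-t^{(l)}\in\mathcal E$. Observation $i$ involves only the signs on $\mathcal N(t^{(i)})$. Different connected components thus involve disjoint signs, and they are independent under each mixture.

The density of $t$ is bounded, so the expected number of edges is at most $Cn^2/v$. The expected number of trees on $s_0+1$ vertices is at most $C_{s_0}n(n/v)^{s_0}$. For a large constant $s_0$, all components therefore have at most $s_0$ vertices with probability tending to one.

Consider a component $I$ with $|I|\le s_0$. Let $\mathsf c_i$ be the plate containing observation $i$, and put
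$$
D_I=\prod_{i\in I}\prod_{j\in W}\big(1+\tfrac12z_{j,\mathsf c_i}x_{ij}\big)\in[c,C].
$$
Relative to the uniform distribution, the two densities of $(x_{iW},\varsigma_i)_{i\in I}$ are
$$
p_I^0=E_z\Big[D_I\prod_{i\in I}\{1+\varsigma_ih_0(t^{(i)})+\varsigma_i\bar Z(t^{(i)})\}\Big],
$$
$$
p_I^1=E_z[D_I]\prod_{i\in I}\Big\{1+\varsigma_ih_0(t^{(i)})+\varsigma_i\delta'\sum_{j\in W}x_{ij}\Big\}\ \ge c.
$$

If $I=\{i\}$, then $\mathsf c_i\in\mathcal N(t^{(i)})$ gives
$$
E_zD_I=1,\qquad E_z\{D_IZ(t^{(i)})\}=\delta'\sum_{j\in W}x_{ij}.
$$
The two densities then differ only through clipping. By the Cauchy–Schwarz and Hoeffding inequalities, the difference is at most $C\exp(-c/\sigma^2)$. This is $o(1/n)$, since $\sigma^2\le Cn^{-\eta}$.

If $|I|\ge2$, expand the product in $p_I^0$. Terms with at least two factors $\bar Z$ are $O(\sigma^2)$. The function $D_I$ involves at most $ks_0$ signs, so $E_z(D_IZ)=O(\delta)$. Also $|\bar Z-Z|\le2Z^2$. Terms with one factor $\bar Z$ are therefore $O(\delta+\sigma^2)$. The term with no such factor differs from $p_I^1$ by $O(\delta)$. Hence
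$$
|p_I^0-p_I^1|\le C(\delta+\sigma^2).
$$

Squared Hellinger distance is subadditive over independent components. The number of components with $|I|\ge2$ is at most the number of edges. Averaging over the values of $x_S$ bounds the squared Hellinger distance between the mixtures by
$$
C\,\frac{n^2}v(\delta+\sigma^2)^2+o(1)\le Cn^{-2\eta}+o(1),
$$
uniformly in $B$. This proves (19) under (20).

*Step 5: choice of parameters.* Put $\gamma_1=[\min\{\gamma,2(k-d)\}-\eta]_+$. Let $\Lambda=n^{\gamma_1/(k-d)}$, with $\Lambda=1$ if $k=d$. Either $J=1$ or $J\le Cn^{\gamma_1}=o(p)$, so there are enough predictors for Step 2. Given $v\ge\Lambda$, set $L=(v/\Lambda)^{1/d}$. Then
$$
L^{k-d}=v^\kappa n^{-\gamma_1/d}.
$$

Suppose first that $\kappa\le1/2$ or $\theta=0$. Then $\theta=[\kappa-\gamma/(2d)]_+$. Take $v=n^2\ge\Lambda$. We obtain $L^{k-d}\le n^{2\theta+\eta}$ and $\sigma^2\le Cn^{-\eta}$, so (20) holds.

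Suppose next that $\kappa>1/2$ and $0<\theta<1/2$. Then $\theta(1+2\kappa)=2\kappa-\gamma/d$. Take $v=n^{2-2\theta}$, so that $v^\kappa=n^{\theta+\gamma/d}$ and $v\ge\Lambda$. We obtain $L^{k-d}\le n^{\theta+\eta}$ and $\sigma^2\le Cn^{-\theta-\eta}$. Since $\sqrt v/n=n^{-\theta}$, (20) holds again.

It remains to treat constant $\delta$. If $k=d$, take $\Lambda=1$ and $v=n^3$. If $k>d$ and $\gamma>2(k-d)$, take $L=1$ and $\Lambda=v=n^{2+c}$, with $c$ small enough that $J=o(p)$. In both cases $|\mathcal N(t)|\le C$, so there is no clipping when $\delta$ is a small constant. The graph has no edges with probability tending to one. On that event the two conditional distributions coincide, and (19) follows. ∎
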